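# Grow-Only Embedding Size Search with Drifting Convex Losses Has Minimax Regret Θ(N^{1/5}L^{4/5}) under Next-Size Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming recommender systems save memory by starting every embedding small and enlarging it as data accumulate. The DESS method of He et al. bases each enlargement on noisy trials of the next size, and comes with a regret bound of order $L^{4/5}$ over $L$ interactions. That bound concerns a surrogate bandit with reversible decisions, for which the exponent $2/3$ is now attainable. We show that for the loss of the deployed sizes, the exponent $4/5$ is optimal. In our model sizes range over an interval, losses are fixed in advance and are convex and Lipschitz in the size, and no ID's best size ever decreases. With $N$ IDs and otherwise unrestricted drift, the best worst-case regret over all candidate lists and all grow-only policies with next-size trials is $\Theta(N^{1/5}L^{4/5})$. In the same model we determine the minimax regret, up to logarithmic factors, for every known variation budget and every distance that a trial may look ahead. We also prove that without look-ahead, a policy attaining the stationary exponent $3/4$ must suffer the exponent $5/6$ on some stream with a single change.

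**Keywords:** Streaming recommender system; Embedding size search; Irreversible decisions; Regret lower bound

## 1 Introduction

Recommender systems store a learned vector for every user and item, and these embedding tables take up much of their memory. In a streaming system the right length of a vector changes over time, because an ID with a long history can support more parameters than a new one. Dynamic embedding size search [12, 17] therefore adjusts each length while the system runs.

He et al. [8] cast this search as regret minimization, with the cumulative test loss of the deployed model as the objective (their Eq. (1)). Their method, DESS, tries the next candidate size on an interaction and receives one bit that says whether the loss improved. It uses these bits to decide on permanent enlargements. Sizes never shrink, on the premise that an ID's history only gains information. For the regret measured in these bits, they state the bound $\mathcal O(d^{9/10}B_L^{1/5}L^{4/5})$, where $d$ is the context dimension and $B_L$ bounds the parameter drift.

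Three questions remain. First, in the surrogate bandit a wrong choice costs one round, and the exponent for such bandits has been lowered to $3/4$ [15] and to $2/3$ [9]. A wrong enlargement, however, is paid for at later interactions too, so these improvements need not reach the actual objective. Second, the theory of irreversible decisions gives the tight exponent $3/4$ for one fixed Lipschitz unimodal curve [4, 10], but those results do not cover drift. Third, it is not known how much is lost by trying only the next size.

To answer these questions, we keep the grow-only protocol and study the deployed loss directly. The lower bound rests on the following effect. On a fixed curve, a harmful overshoot shows up as a rising loss. Under drift, an overshoot can be almost harmless when it is made and expensive later. A policy aiming at regret $\epsilon$ per interaction must therefore confirm that the loss is still falling before each step of length $\epsilon$. A slope of $\epsilon$ is too large to ignore, yet it changes the loss by only $\epsilon^2$ over such a step. Each confirmation thus takes about $\epsilon^{-4}$ trials, and $N$ IDs need $N\epsilon^{-5}$ in all.

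Our contributions, all for convex Lipschitz losses with nondecreasing optimal sizes, are as follows:

- We prove that grow-only search with next-size trials has minimax regret $\Theta(N^{1/5}L^{4/5})$, with no logarithmic gap, once the variation budget is at least $(N/L)^{1/5}$. A policy storing three integers per ID attains this rate.
- We determine the minimax regret up to logarithmic factors for all stream lengths, numbers of IDs, known variation budgets and look-ahead distances.
- Without look-ahead, we determine the trade-off between stationary and worst-case regret up to logarithmic factors. It shows that not knowing the budget costs a polynomial factor.

## 2 Related Work

**Embedding Size Search.** Ginart et al. [7] analyze sizes chosen by popularity in a static setting. AutoEmb [17] mixes several sizes in a stream, while ESAPN [12] and DESS [8] keep one size per ID and enlarge it. We follow the latter scheme and ask what any policy can achieve within it.

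**Non-stationary Bandits.** The rate stated for DESS appeared earlier for generalized linear bandits [6]. For linear bandits with changing action sets and a known budget $B$, Hu et al. [9] attain the dependence $B^{1/3}L^{2/3}$, matching the lower bound of [5]. For fixed action sets, Wei and Luo [16] attain it without knowing $B$. All these works let the learner return to an earlier action. Our Lemma 2 is the standard batching argument of Besbes et al. [2].

**Bandits with Monotone Actions.** The closest results are by Chen [4] and Jia et al. [10], who prove the rate $\widetilde\Theta(L^{3/4})$ for a fixed Lipschitz unimodal curve. Related work treats parametric families [11] and smooth convex losses with a curvature condition [14], again without drift. From [4, 10] we take the family of curves that agree up to their optimum, the stopped change of measure, and the idea of scanning until the loss rises. The new ingredient of our lower bound is a steep part of the curve that stays out of reach of the trials and later moves.

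**Sequential Testing and Convex Bandits.** Our simplest policy uses Page's CUSUM statistic [13]. The other policies compare sizes at geometrically spaced distances, a familiar idea in convex bandits [1, 3], and compare with smaller sizes to limit overshoot, as in [14].

## 3 Preliminaries

In this section, we first describe the stream and then the search protocol. We write $x^+=\max\{x,0\}$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\widetilde O$ also hides a factor $\log^5(2L)$.

### 3.1 Streaming Recommendation

We consider one side of the system, users or items. A *stream* consists of $L$ interactions among at most $N\le L$ IDs, and we put $\rho=N/L$. Sizes are normalized to $[0,1]$. Interaction $l$ has an ID $u_l$ and a curve $f_l:[0,1]\to\mathbb R$, where $f_l(s)$ is the expected loss of serving it with size $s$, including any memory charge. The stream is fixed in advance and is unknown to the policy. The following two assumptions hold throughout.

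**Assumption 1 (Diminishing Returns).** Each $f_l$ is convex and 1-Lipschitz.

**Assumption 2 (Growing Optimum).** The curves have minimizers $s_l^*$ such that $s_l^*\le s_{l'}^*$ whenever $u_l=u_{l'}$ and $l<l'$.

Assumption 2 is the premise behind grow-only search. It makes the optimal sizes a feasible grow-only schedule.

**Definition 1 (Variation).** The variation of a stream is the sum of $\|f_{l'}-f_l\|_\infty$ over all pairs $l<l'$ of consecutive interactions of the same ID. A *change* is a nonzero term of this sum. A stream with no change is *stationary*.

### 3.2 Grow-Only Embedding Size Search

A possibly randomized policy with *look-ahead* $w\in[0,1]$ acts as follows at interaction $l$.

1. It sees $u_l$ and deploys a size $s_l$ that is no smaller than any size previously deployed for $u_l$.
2. It may run one *trial* $(p,q)$ with $p,q\in[0,\min\{1,s_l+w\}]$.
3. The trial returns $r_l\in\{-1,1\}$ with conditional mean $f_l(p)-f_l(q)$.

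This is the binary reward of [8], recoded as $\pm1$, when the threshold is zero and the measured loss difference has noise uniform on $[-1,1]$. Trials are free. The regret is

$$R_L=\mathbb E\sum_{l=1}^L\big(f_l(s_l)-f_l(s_l^*)\big).$$

Let $\mathcal R(L,N,B,w)$ be the infimum over policies of the worst-case regret on streams of variation at most $B\in[0,\infty]$. Here the policy may depend on $L,N,B$ and $w$.

A *ladder* is a finite list of candidate sizes. A *ladder policy* deploys only candidates, and its trials reach at most the next candidate above the deployed one. DESS has this form.

## 4 Methodology

In this section, we first construct the hard streams. We then give a ladder policy and two components for general look-ahead. Finally, we state the guarantees. Every procedure below is run separately for each ID.

### 4.1 Hard Streams

Fix a slope $g>0$, a wall slope $\kappa\ge0$, a width $D>0$ and a block length $n$.

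In the **base stream**, the IDs $1,\dots,N$ in turn receive a block of $n$ consecutive interactions, and ID $N$ receives the rest. Every curve is $f^0(s)=-gs$.

A **trap stream** is specified by an ID $v$ and a point $a\in[0,1/2]$. It agrees with the base stream before block $v$. During block $v$ the curve is

$$f^1(s)=-gs+2g(s-a)^++\kappa(s-a-D)^+.$$

All later interactions belong to $v$ and have the curve

$$f^2(s)=-gs+2g(s-a)^++\kappa(s-a)^+.$$

The last term is the *wall*, which moves from $a+D$ to $a$. Both curves are convex, $(g+\kappa)$-Lipschitz and minimized at $a$. Thus no ID's optimal size ever moves, and there is at most one change, of size at most $\kappa D$.

### 4.2 CUSUM-based Search Policy

**Algorithm 1: CUSUM Ladder**

**Input:** an integer $K\ge1$. Set $\eta=1/K$ and $\lambda=\sqrt{NK/L}$.

**Initialize:** $k=t=W=0$.

**Process:** at each interaction of the ID,

1. Deploy $k\eta$. If $k=K$, do nothing more.
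2. Run the trial $(k\eta,(k+1)\eta)$ and receive $r$. Set $t\gets t+1$ and $W\gets(W+r)^+$.
3. If $W>4/\lambda+\lambda t$, set $k\gets k+1$ and $t,W\gets0$.

The test tolerates a constant probability of a false enlargement. This suffices because the number of consecutive false enlargements then has a geometric tail, and it avoids a logarithmic factor.

### 4.3 Multi-scale Search Components

Let $J=\lceil\log_2L\rceil+3$. The *scales* are $2^{-j}$ for $0\le j<J$. The smallest scale $z_0$ lies in $(1/(8L),1/(4L)]$. Both components take a scale $Z$ as a parameter. A *window* is a run of consecutive interactions of one ID.

**Certifier.** This component maintains an *anchor* $c$, initially $0$, which is meant to stay below the optimal size. A dyadic interval $I=[x,x+z]\subseteq[0,1]$, with $z\le Z$ a scale and $x\in z\mathbb Z$, is *active* if $c<x\le c+2z$. At most $2J$ intervals are active, and all lie in $[0,c+3Z]$. The *gain* of $I$ is $\Delta_l(I)=f_l(x)-f_l(x+z)$.

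At each interaction the certifier selects at most one active interval, each with probability $1/(2J)$, and runs the trial $(x,x+z)$. It estimates the gain of the selected interval by $2Jr_l$ and the other gains by $0$. Put $\Lambda=J\sqrt{8\ln(32L^4)}$. An interval *fires* if its estimates sum to more than $\Lambda\sqrt n$ over some window of $n$ interactions that ends now and throughout which it was active. The anchor then moves to the largest left endpoint of a firing interval.

**Scout.** This component takes an accuracy $\epsilon\ge1/L$ and maintains a position $e$, initially $0$. While $e<1$ it works in epochs. In an epoch it puts $y=e+Z$ and, for each of the $J$ scales $z$, runs a batch of $m=\lceil2\epsilon^{-2}\ln(2L^2)\rceil$ trials $(y,(y-z)^+)$. If every batch has average at most $\epsilon$, it sets $e\gets y$.

The certifier moves only on evidence of a benefit. The scout moves unless it has evidence of harm, so its safety depends on the drift being small.

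### 4.4 Theoretical Analysis

A subscript $l$ on $k$, $c$ or $e$ denotes its value for ID $u_l$ at the start of interaction $l$. A set of interactions is *predictable* if membership of $l$ is determined by $u_l$ and the past.

**Lemma 1.** *Let $2w\le D\le1/2$, $g+\kappa\le1/2$, $1\le n\le L/(2N)$ and $ng^2D^3\le1/200$. Every policy with look-ahead $w$ has either (a) regret at least $Nng/4$ on the base stream, or (b) regret at least $(g+\kappa)DL/16$ on some trap stream.*

**Lemma 2.** *For any $w$, every policy has regret $\Omega(\sqrt{NL})$ on some stationary stream, and regret $\Omega(\min\{B,N\}^{1/3}L^{2/3})$ on some stream of variation at most $B$.*

**Lemma 3.** *Run the test of Algorithm 1 on any predictable set of interactions. Call an interaction of this set late if $(k_l+1)\eta\le s_l^*$. Then $\mathbb E(k_l\eta-s_l^*)^+\le2\eta$ for every $l\le L$, and*

$$\mathbb E\sum_{l\text{ late}}\big(f_l(k_l\eta)-f_l(s_l^*)\big)\le6\sqrt{NL/\eta^3}.$$

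For an anchor $c$ and a scale $z\le Z$, let $x_z=z(\lfloor c/z\rfloor+2)\in(c+z,c+2z]$ and $I_z(c)=[x_z,x_z+z]$. Call $z$ *useful* at $l$ if $I_z(c_l)\subseteq[0,s_l^*]$. Let $\Delta_{l,z}=\Delta_l(I_z(c_l))$ if $z$ is useful, and $\Delta_{l,z}=0$ otherwise. Thus $0\le\Delta_{l,z}\le z$.

**Lemma 4.** *Run the certifier on a stream of length at most $L$ and variation at most $B$. With probability at least $1-1/L$, the following hold. For every $l$ we have $c_l\le s_l^*$, and for every $y\in[c_l,s_l^*]$,*

$$f_l(y)-f_l(s_l^*)\le\frac1L+5\sum_{z\le Z}\Delta_{l,z}+\Delta_{l,Z}\,\frac{s_l^*-y}{Z}.\tag{1}$$

*For every scale $z\le Z$ and every $\epsilon>0$,*

$$\sum_l\Delta_{l,z}\le3\Lambda\sqrt{NL/z},\tag{2}$$

$$\sum_l(\Delta_{l,z}-\epsilon)^+\le O(J\Lambda^2)\Big(\frac N{Z\epsilon}+\frac B{\epsilon^2}\Big).\tag{3}$$

**Lemma 5.** *Run the scout on any predictable set of interactions of a stream of variation at most $B$. With probability at least $1-1/L$:*

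*(i) for every $l\le L$ with $e_l>s_l^*$, we have $f_l(e_l)-f_l(s_l^*)\le4(\epsilon+B)$;*

*(ii) each ID has at most $4Jm/Z$ scout interactions with $e_l+Z\le s_l^*$.*

**Theorem 1 (Next-Size Trials).** *Under Assumptions 1 and 2, let $(N/L)^{1/5}\le B\le\infty$. For every ladder, every ladder policy has regret $\Omega(N^{1/5}L^{4/5})$ on some stream of variation at most $B$. Algorithm 1 with $K=\lceil(L/N)^{1/5}\rceil$ has regret at most $20N^{1/5}L^{4/5}$ on every stream. Moreover, $\mathcal R(L,N,B,w)=\Theta(N^{1/5}L^{4/5})$ for all $w\le(N/L)^{1/5}$.*

**Theorem 2 (All Budgets and Look-aheads).** *Under Assumptions 1 and 2, for all $1\le N\le L$, $B\in[0,\infty]$ and $w\in[0,1]$,*

$$\Omega\big(L(\Phi_1+\Phi_2+\Phi_3)\big)\le\mathcal R(L,N,B,w)\le\widetilde O\big(L(\Phi_1+\Phi_2+\Phi_3)\big),$$

*where, with $1/0=\infty$,*

$$\Phi_1=\min\Big\{\rho^{1/4},\frac{\rho^{1/2}}w\Big\},\qquad \Phi_2=\min\Big\{B,\rho^{1/5},\frac{\rho^{1/2}}{w^{3/2}}\Big\},\qquad \Phi_3=\Big(\frac{\min\{B,N\}}L\Big)^{1/3}.$$

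**Theorem 3 (Unknown Budget).** *Under Assumptions 1 and 2, let $w=0$, $\alpha>0$ and $\beta=(\rho/\alpha^2)^{1/3}$.*

*(a) A policy with regret at most $\alpha L$ on all stationary streams has regret $\Omega(L\min\{1,\beta\})$ on some stream with at most one change.*

*(b) If $\rho^{1/4}\le\alpha\le\rho^{1/5}$, one policy, depending only on $L,N,\alpha$, has regret $O(\alpha L\log^2(2L)+L\min\{B,\beta\})$ on streams of variation at most $B$, for all $B$ simultaneously.*

**Corollary 1.** *For $w=0$, a policy with regret $\widetilde O(N^{1/4}L^{3/4})$ on stationary streams has regret at least $N^{1/6}L^{5/6}$, up to logarithmic factors, on some stream with at most one change.*

The corollary is Theorem 3(a) with $\alpha=\widetilde O(\rho^{1/4})$. All other proofs are in Appendix B.

## 5 Results and Analysis

The results are mathematical, and we report no experiments. In this section, we apply them to three questions.

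**RQ1: How far can the DESS guarantee be improved?** For the deployed loss in our model, Theorem 1 shows that no controller and no candidate list lowers the exponent $4/5$. The regret must also grow as $N^{1/5}$, even when $B=1$, whereas the surrogate bound has no dependence on $N$. The two bounds measure different regrets, and their exponents agree for different reasons. We make no claim about the validity or tightness of the surrogate bound in [8].

**RQ2: Can contexts or sharing across IDs help?** They cannot in the worst case. Our policies see the whole history, so they can compute frequency and diversity indicators from any item features common to the hard streams.

For $\rho<1/16$ and $w<1/8$, the bound $\Omega(L\Phi_2)$ is proved in Appendix B.6 with base and trap streams satisfying $\kappa D=16g$. Their entire sequence $f_1,\dots,f_L$ switches curves at most twice, so all IDs can be regarded as sharing one drifting curve.

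This bound even holds against the best *single fixed size*. On the base stream, size $1$ is always optimal. On the trap stream, size $a$ has regret at most $gL/2$, while in case (b) of Lemma 1 the policy has regret at least $gL$.

**RQ3: What does help?** Longer trials do. Theorem 2 gives the following rates, up to logarithmic factors.

| | Stationary ($B=0$) | Unrestricted drift ($B=\infty$) |
|---|---|---|
| No look-ahead ($w=0$) | $N^{1/4}L^{3/4}$ | $N^{1/5}L^{4/5}$ |
| Full look-ahead ($w=1$) | $N^{1/2}L^{1/2}$ | $N^{1/3}L^{2/3}$ |

The exponent in the upper-left cell is that of [4, 10]. Under unrestricted drift, look-ahead up to $(N/L)^{1/5}$ gains only a constant factor. Beyond that point the regret falls as $\sqrt{NL/w^3}$, and it reaches $N^{1/3}L^{2/3}$ at $w=(N/L)^{1/9}$.

## 6 Conclusion

We determined the minimax regret of grow-only embedding size search for convex Lipschitz losses with growing optimal sizes. With next-size trials and a variation budget of at least $(N/L)^{1/5}$, the exponent is exactly $4/5$. Lowering it requires trials that reach further. The model treats size as continuous, so it describes candidate lists that may be refined as $L/N$ grows. It also lets the loss depend on the policy only through the current size of one ID. Losses that depend on the training history, or jointly on user and item sizes, remain open.

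## A Notations

| Symbol | Meaning |
|---|---|
| $L,\ N,\ \rho$ | Stream length, number of IDs, and $N/L$ |
| $B,\ w$ | Variation budget and look-ahead |
| $f_l,\ s_l,\ s_l^*$ | Loss curve, deployed size and optimal size |
| $k,\ \eta$ | Ladder index and spacing |
| $c,\ e$ | Certifier's anchor and scout's position |
| $z_0,\ Z,\ J$ | Smallest scale, scale parameter and number of scales |
| $\Delta_{l,z}$ | Gain at scale $z$, or $0$ if $z$ is not useful |

## B Theorem Proof

If two $\pm1$ variables have means $\mu$ and $\mu'$ with $|\mu'|\le1/2$, bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(\mu\,\|\,\mu')\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2.\tag{4}$$

The regret of one interaction is at most $1$. Hence an event of probability $1/L$ contributes at most $1$ to $R_L$.

### B.1 Proof of Lemma 1

Let $P_0$ be the law of the run on the base stream. Suppose that for every ID, the size at the last interaction of its block is at most $1/2$ with $P_0$-probability at least $1/2$. On this event each interaction of the block costs at least $g/2$, which gives (a).

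Otherwise some ID $v$ exceeds $1/2$ within its block with probability more than $1/2$. The interval $(0,1/2]$ contains $\lfloor1/(2D)\rfloor\ge1/(4D)$ disjoint zones of the form $(a-D/2,a+D/2]$. Choose one in which, under $P_0$, the size of $v$ lies for at most $4nD$ interactions of its block in expectation. Let $P_1$ be the law of the run on the trap stream $(v,a)$.

Let $E$ be the event that the deployed size exceeds $a+D/2$ during block $v$. Then $P_0(E)>1/2$. Stop the run when this first happens, before that interaction's trial, or else at the end of block $v$. The stopped run determines $E$.

Before block $v$ the streams agree. Within the stopped block there are two cases, both using $w\le D/2$.

- If $s_l\le a-D/2$, the trial uses sizes at most $a$, where $f^1=f^0$.
- If $s_l$ lies in the zone, the trial uses sizes at most $a+D$. There $0\le f^1-f^0\le2gD$, so the trial means differ by at most $2gD$.

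By the chain rule and (4), the KL divergence from the stopped $P_0$ to the stopped $P_1$ is at most

$$4nD\cdot\tfrac43(2gD)^2=\tfrac{64}3ng^2D^3\le\tfrac18.$$

Pinsker's inequality gives $P_1(E)\ge1/4$. At least $L/2$ interactions follow block $v$. On $E$ each of them costs at least $(g+\kappa)D/2$, because sizes cannot shrink. This gives (b). ∎

### B.2 Proof of Lemma 2

Let $k\ge1$ be an integer with $Nk\le L$. Put $n=\lfloor L/(Nk)\rfloor\ge L/(2Nk)$ and $\delta=1/(4\sqrt n)$. Each ID in turn receives $k$ phases of $n$ interactions. In its phase $j$ the curve is $\frac12|s-(j-1+\sigma)\delta|$, with a fresh fair bit $\sigma\in\{0,1\}$. Leftover interactions repeat the last ID and curve. If $k\delta\le1$, both assumptions hold, and the variation is at most $N(k-1)\delta$.

Condition on the history before a phase. The trial means under the two values of $\sigma$ differ by at most $\delta$. By (4), the two laws of the phase have KL divergence at most $1/12$, and hence total variation distance at most $1/4$. The regrets of any size under the two curves sum to at least $\delta/2$. Each interaction of the phase therefore has average regret at least $\frac12\cdot\frac34\cdot\frac\delta2$. So some choice of the bits gives regret $\Omega(\delta L)=\Omega(\sqrt{NkL})$.

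Taking $k=1$ proves the first claim. For the second, let $b=\min\{B,N\}$ and $k=\lfloor b^{2/3}L^{1/3}/N\rfloor$. If $k=0$, the first claim suffices. Otherwise $Nk\delta\le(Nk)^{3/2}/\sqrt L\le b$. Thus $k\delta\le1$, the variation is at most $B$, and the regret is $\Omega(b^{1/3}L^{2/3})$. ∎

### B.3 Proof of Lemma 3

A *visit* is the sequence of trials that one ID makes at one index $k$. Within a visit, $W$ is the largest sum of a possibly empty suffix of the bits received so far.

**Overshoot.** Let $M_t$ be the sum of the first $t$ bits of a visit minus their conditional means. By Hoeffding's lemma, $\exp(\pm\lambda M_t-\lambda^2t/2)$ are supermartingales. By Ville's maximal inequality, given the history before the visit, the probability that $|M_t|\ge2/\lambda+\lambda t/2$ for some $t$ is at most $2\exp(-2)<1/2$. If this has not happened and all means so far are nonpositive, then $W\le4/\lambda+\lambda t$, and the index does not advance.

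Fix $l$ and let $k_0=\lceil s_l^*/\eta\rceil$. By Assumption 2, every trial of $u_l$ before $l$ at an index $k\ge k_0$ has nonpositive mean. Hence $\Pr(k_l\ge k_0+j)\le2^{-j}$, and

$$\mathbb E(k_l\eta-s_l^*)^+\le\eta+\eta\sum_{j\ge1}2^{-j}=2\eta.$$

**Late interactions.** At a late interaction, convexity shows that the trial mean $\mu_l$ satisfies

$$\mu_l\ge\eta\big(f_l(k_l\eta)-f_l(s_l^*)\big).$$

By Assumption 2, the late interactions of a visit form a suffix of it. If the visit has $n$ trials, the test did not fire after trial $n-1$. The bits of this suffix therefore sum to at most $4/\lambda+\lambda n+1$.

There are at most $NK$ visits. For a fixed stream, lateness is determined before the bit is drawn. Thus, if $\lambda\le1$,

$$\mathbb E\sum_{l\text{ late}}\mu_l=\mathbb E\sum_{l\text{ late}}r_l\le NK(4/\lambda+1)+\lambda L\le6\sqrt{NKL}.$$

If $\lambda>1$, the final bound is trivial because $L<\sqrt{NKL}$. Dividing by $\eta$ completes the proof. ∎

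### B.4 Proof of Lemma 4

The estimate for an active interval is conditionally unbiased and lies in $[-2J,2J]$. Fix an interval and a window of length $n$, and sum the estimation errors over the interactions at which the interval is active. By the Azuma–Hoeffding inequality, this sum exceeds $\Lambda\sqrt n$ in absolute value with probability at most $2\exp(-\Lambda^2/(8J^2))=1/(16L^4)$. There are at most $16L$ intervals and $L^2$ windows. We work on the event, of probability at least $1-1/L$, that no such sum exceeds its bound.

If $[x,x+z]$ fires, its true gain was positive at some interaction $l'$ of the window, so $x<s_{l'}^*$. Assumption 2 then gives $c_l\le s_l^*$ at all times.

If $I$ is active throughout a window of length $n$, it did not fire after the first $n-1$ of these interactions. Hence

$$\sum_{l\in\text{window}}\Delta_l(I)\le2\Lambda\sqrt{n-1}+1\le3\Lambda\sqrt n.\tag{5}$$

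**Proof of (1).** Fix $l$. Since $x_z<x_{2z}<x_z+3z$, every scale below a useful scale is useful. If no scale is useful, then $s_l^*<c_l+3z_0$, and (1) follows from the Lipschitz property.

Otherwise let $b=x_Z+Z$ if $Z$ is useful, and $b=s_l^*$ if it is not. Cut $[c_l,b]$ at the points $x_z$ of the useful scales. The first piece has length at most $2z_0\le1/L$. The piece starting at $x_z$ has length at most $5z$, because it ends at $x_{2z}$, or at $x_Z+Z$ when $z=Z$, or at $s_l^*<x_{2z}+2z$.

The curve is convex and nonincreasing on $[0,s_l^*]$, so it falls by at most $5\Delta_{l,z}$ on that piece. On $[b,s_l^*]$ it falls at rate at most $\Delta_{l,Z}/Z$. Adding these bounds gives (1).

**Proof of (2).** Fix an ID and a dyadic interval $I$ of length $z$. Both $c_l$ and $s_l^*$ are nondecreasing along this ID. So its interactions with $I_z(c_l)=I\subseteq[0,s_l^*]$ form a window, throughout which $I$ is active. There are at most $N/z$ such windows, and they are disjoint. Applying (5) and the Cauchy–Schwarz inequality gives (2).

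**Proof of (3).** We show that for every $\theta\in(0,1]$,

$$\#\{l:\Delta_{l,z}\ge\theta\}\le O\Big(\frac{J\Lambda^2}{\theta^2}\Big)\Big(\frac NZ+\frac B\theta\Big).\tag{6}$$

Integrating over $\theta\ge\epsilon$ then gives (3).

Cut each ID's interactions greedily into *segments* of internal variation at most $\theta/4$. There are at most $N+4B/\theta$ segments in all. In a segment that contributes to (6), let $l'$ be the last interaction with $\Delta_{l',z}\ge\theta$. Let $b$ be the right endpoint of $I_z(c_{l'})$. By convexity, every dyadic interval in $[0,b]$ of length at least $z$ has gain at least $\theta$ under $f_{l'}$. It therefore has gain at least $\theta/2$ throughout the segment.

Cut the part of the segment up to $l'$ into *stretches* of $\lfloor36\Lambda^2/\theta^2\rfloor+1$ interactions and one shorter remainder. Consider a full stretch with initial anchor $c$. Since $c\le c_{l'}$, we have $I_z(c)\subseteq[0,b]$. Let $z'\in[z,Z]$ be the largest scale with $I_{z'}(c)\subseteq[0,b]$.

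This interval is active at the start of the stretch. By (5), it cannot stay active throughout. The anchor thus reaches its left endpoint, advancing by more than $z'$. There are two cases.

- If $z'=Z$, the anchor advances by more than $Z$. This happens at most $1/Z$ times per ID over the whole stream.
- If $z'<Z$, maximality gives $b<c+6z'$, so $b-c$ shrinks to at most $5/6$ of its value. Up to $l'$ we have $2z_0<b-c\le1$, so this happens $O(J)$ times per segment.

The number of stretches and remainders is therefore at most $N/Z+O(J)(N+4B/\theta)$. This proves (6). ∎

### B.5 Proof of Lemma 5

Consider a batch that starts at a given interaction. By the Azuma–Hoeffding inequality, the probability that it is completed with an average more than $\epsilon$ away from the average of its conditional means is at most $2\exp(-m\epsilon^2/2)\le1/L^2$. We work on the event, of probability at least $1-1/L$, that this happens for no batch.

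**(i)** Let $h=e_l-s_l^*>0$. If $h<z_0$, the claim follows from $z_0\le\epsilon$. Otherwise choose a scale $z\in(h/2,h]$. In the epoch that moved the scout to $e_l$, the batch for $z$ had average conditional mean at most $2\epsilon$. Any two curves of the ID differ by at most $B$, so

$$f_l(e_l)-f_l(e_l-z)\le2\epsilon+2B.$$

By convexity, the left side is at least $(z/h)(f_l(e_l)-f_l(s_l^*))$. This gives (i).

**(ii)** If $e+Z\le s_l^*$ at the start of an epoch, all trial means in the epoch are nonpositive. The scout then advances if the epoch is completed. By Assumption 2, any epoch containing an interaction with $e_l+Z\le s_l^*$ therefore is, or directly precedes, an advancing epoch or the ID's last epoch. There are at most $2(1/Z+1)\le4/Z$ such epochs, each with at most $Jm$ interactions. ∎

### B.6 Proof of Theorem 2

**Lower bound.** Lemma 2 gives $\Omega(L\Phi_3)$. If $w\ge1/8$ or $\rho\ge1/16$, then $\Phi_1+\Phi_2=O(\sqrt\rho)$, and the stationary streams of Lemma 2 suffice. So assume $w<1/8$ and $\rho<1/16$.

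For $\Phi_1$, apply Lemma 1 with

$$\kappa=0,\qquad D=\max\{2w,\rho^{1/4}\},\qquad g=\frac{\sqrt\rho}{16D^2},\qquad n=\lfloor D/\rho\rfloor.$$

Here $D\le1/2$, $g\le1/16$, $n\ge D/(2\rho)$ and $ng^2D^3\le1/256$. All these streams are stationary. Both alternatives give regret at least $gDL/16=\Omega(L\Phi_1)$.

For $\Phi_2>0$, apply Lemma 1 with

$$g=\Phi_2/256,\qquad D=2w+64g,\qquad\kappa=16g/D,\qquad n=\lfloor1/(2\rho)\rfloor.$$

Here $D\le1/2$, $\kappa\le1/4$ and $Nn\ge L/4$. The variation is at most $\kappa D=16g\le B$. Also

$$ng^2D^3\le\frac2\rho\big(8g^2w^3+64^3g^5\big)\le2(2^{-13}+2^{-22})<\frac1{200}.$$

The two alternatives give regret at least $gL/16$ and $gL$, respectively. Both are $\Omega(L\Phi_2)$. Note that the bound for $\Phi_2$ has used only streams with at most one change.

**Upper bound.** In each case below we choose $\epsilon\in[1/L,2]$ and let $Z$ be the largest scale not exceeding $(w+\epsilon)/3$. Then $Z>(w+\epsilon)/6$ and $(3Z-w)^+\le\epsilon$.

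The policy maintains a nondecreasing point $y_l$ for each ID and deploys $\min\{1,y_l+(3Z-w)^+\}$. This permits all trials up to $y_l+3Z$ and costs at most $\epsilon L$ more than deploying $y_l$. It remains to bound the regret of $y_l$ on the events of Lemmas 4 and 5.

*Case 1: $\Phi_2<B$.* Let $\epsilon=\Phi_2+\Phi_3$. Then $\rho\le\epsilon^2(w+\epsilon)^3=O(\epsilon^2Z^3)$. Run the certifier on every interaction and take $y_l=c_l$.

By (2), the last term of (1) sums to at most $3\Lambda\sqrt{NL/Z^3}=O(\Lambda\epsilon L)$. For the middle term, fix a scale $z$.

- If $B\ge N$, then by (2), $\sum_l\Delta_{l,z}\le\min\{zL,3\Lambda\sqrt{NL/z}\}\le3\Lambda\rho^{1/3}L\le3\Lambda\epsilon L$.
- If $B<N$, then $B/\epsilon^2\le\epsilon L$ and $N/(Z\epsilon)=O(\epsilon L)$. By (3), $\sum_l\Delta_{l,z}=O(J\Lambda^2\epsilon L)$.

Summing over scales gives regret $O(J^2\Lambda^2\epsilon L)=\widetilde O(\epsilon L)$.

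*Case 2: $\Phi_2=B$.* Let $\epsilon=\Phi_1+B$. Then $\rho\le\epsilon^2(w+\epsilon)^2=O(\epsilon^2Z^2)$, and $B/\epsilon^2\le N/(Z\epsilon)$.

Group each ID's interactions into consecutive pairs. Give the first of each pair to the certifier and the second to the scout. Use $y=\max\{c,e\}$, computed at the start of the pair. The second interaction costs at most $2B\le2\epsilon$ more than the first. It thus suffices to sum over first interactions, which form a stream to which Lemma 4 applies.

If $y_l>s_l^*$, then $y_l=e_l$, and the cost is at most $8\epsilon$ by Lemma 5(i). Otherwise we use (1). By (3), its middle term sums to $\widetilde O(\epsilon L)$. Its last term is at most

$$\frac{(\Delta_{l,Z}-\epsilon)^+}Z+\epsilon+\frac\epsilon Z\,\mathbf 1\{e_l+Z\le s_l^*\}.$$

By (3), the first summand totals $\widetilde O(N/(Z^2\epsilon))$. If the indicator equals $1$, it also equals $1$ at the scout interaction of the same pair, when there is one. By Lemma 5(ii), this occurs at most $N(4Jm/Z+1)$ times. So the third summand also totals $\widetilde O(N/(Z^2\epsilon))$. Finally, $N/(Z^2\epsilon)=O(\epsilon L)$.

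In both cases the regret is $\widetilde O(\epsilon L)$ with $\epsilon\le\Phi_1+\Phi_2+\Phi_3$. ∎

### B.7 Proof of Theorem 1

In Algorithm 1, an interaction that is neither late nor above the optimum costs at most $\eta$. Lemma 3 and $\rho^{-1/5}\le K\le2\rho^{-1/5}$ therefore give

$$R_L\le3L/K+6\sqrt{NLK^3}\le(3+6\cdot2^{3/2})\rho^{1/5}L\le20N^{1/5}L^{4/5}.$$

Deploying $\min\{1,(k+1)\eta\}$ instead removes the need for look-ahead and adds at most $\eta L$.

If $w\le\rho^{1/5}\le B$, then $\Phi_2=\rho^{1/5}$, and Theorem 2 gives the matching lower bound on $\mathcal R$.

For an arbitrary ladder, let $w$ be the largest gap between consecutive points of the ladder together with $0$ and $1$. Every ladder policy has look-ahead $w$, so the case $w\le\rho^{1/5}$ is settled. If $w>\rho^{1/5}$, take the stationary curve $|s-a|$, with $a$ the midpoint of that gap. The regret is then at least $wL/2$. ∎

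### B.8 Proof of Theorem 3

**(a)** If $\alpha>1/68$ or $\rho>1/2$, then $\min\{1,\beta\}=O(\rho^{1/5})$. The lower bound for $\Phi_2$ with $B=\infty$ then suffices. Otherwise apply Lemma 1 with

$$g=17\alpha,\qquad\kappa=\tfrac14,\qquad n=\lfloor1/(2\rho)\rfloor,\qquad D=\min\Big\{\tfrac12,\Big(\frac\rho{100g^2}\Big)^{1/3}\Big\}.$$

Its first alternative would give stationary regret at least $gL/16>\alpha L$. So the second holds, and some trap stream has regret at least $DL/64=\Omega(L\min\{1,\beta\})$.

**(b)** Here $\alpha\le\beta\le1$. Let $Z$ and $\eta$ be the largest scales not exceeding $\alpha$ and $\beta$, respectively. Each ID keeps a scout with accuracy $\epsilon=\alpha$ and an index $k$ of Algorithm 1 with $K=1/\eta$. It deploys $\min\{1,e+Z\}$.

While $k<K$, an interaction goes to the scout if $e<(k+1)\eta$, and to the ladder test if $e=(k+1)\eta$. Then $k\eta\le e\le(k+1)\eta$ always holds, and no trial exceeds the deployed size. Up to an additive $ZL\le\alpha L$, it suffices to bound the regret of $e_l$.

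- Overshoot, meaning $e_l>s_l^*$, costs at most $3\eta$ per interaction in expectation, by Lemma 3. It also costs at most $4(\alpha+B)$ on the event of Lemma 5. The total is $O(\alpha L+L\min\{B,\beta\})$.
- A ladder interaction with $e_l\le s_l^*$ is late and has $f_l(e_l)\le f_l(k_l\eta)$. By Lemma 3, these cost at most $6\sqrt{NL/\eta^3}=O(\alpha L)$.
- A scout interaction with $e_l\le s_l^*$ costs at most $Z$, with at most $4NJm/Z$ exceptions by Lemma 5(ii). Since $\rho\le\alpha^4$, the exceptions cost $O(N\alpha^{-3}\log^2(2L))=O(\alpha L\log^2(2L))$.

When $k=K$ we have $e=1$, so any cost is overshoot. Adding the three bounds proves (b). ∎
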